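\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Federated Borrowing without Negative Transfer\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
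\maketitle

\begin{abstract}
A client that borrows from a federation would like to be sure of not losing accuracy, whatever the other clients hold and even if its own covariate distribution shifts. We determine how much gain is compatible with this guarantee for Gaussian kernel regression at $d$ query points with disjoint windows. A borrowing rule is safe at radius $\rho$ if its expected gain over the local fit is nonnegative for every regression function, every federated predictor, and every covariate shift of Kullback--Leibler size at most $\rho$. We construct a rule that is exactly safe in finite samples and asymptotically optimal among all safe rules, uniformly over all radii and all laws of the standardized client--federation discrepancy on a bounded interval. The optimal gain is the value of a one-dimensional minimum Fisher information problem. The radius at which it vanishes is determined by the orthogonal polynomials of the discrepancy law. This radius is $\frac12\log d$ for an exact federated predictor. For continuously distributed discrepancies it falls to $\frac{a}{1+2a}\log d$ when their size is $(\log d)^{-a}$ standard errors, and to the order $\log d/\log\log d$ when their size is constant. In the last case we express the limiting gain through the Green function of the support. No gain can be guaranteed against shifts that alter the regression function or depend on the realized fit.
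\end{abstract}

\section{Introduction}

In federated regression, a client can combine its own fit with a predictor built from the summaries of other clients. \citet{JV} measure the benefit by the paired reduction in squared prediction loss. For Nadaraya--Watson estimators and a prescribed borrowing weight, they infer this gain from an independent audit sample and certify its persistence over Kullback--Leibler (KL) and $L_2$ neighborhoods of the evaluation law. They leave data-adaptive borrowing open, and they note that their theory supplies no universal robustness radius.

Behind these questions lies a design problem. A certificate tells the client afterwards whether a given predictor is robustly beneficial. The client would prefer a rule that is known in advance not to cause negative transfer, for any federation and any shift up to a given size, and that gains as much as this requirement allows. We solve this problem. The rule may use the data arbitrarily, and it needs no observations from the shifted population.

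For one fixed weighting of the query points, Stein-type shrinkage toward an external estimate dominates the local fit \citep{GS}; recent versions include \citet{WL}, \citet{Jing}, and \citet{YDM}. Domination under a family of weightings was introduced by \citet{Brown75}; see also \citet{Shinozaki}. Empirical Bayes rules attain the largest average gain without constraining how it is distributed over the coordinates \citep{Robbins,BG,JZ}. Restricted Bayes and limited-translation rules keep the loss at each coordinate below a positive tolerance \citep{HL,EM,Bickel,AKS,KG}. Our question concerns the largest gain when the tolerance is zero throughout a neighborhood of weightings.

The results are in three parts. First, we identify which guarantees are possible. Response shifts and shifts chosen after seeing the fit admit none, while covariate shifts admit one exactly when $\rho<\log(d/2)$. Second, in the main theorem, we find the optimal gain for every radius and every bounded discrepancy law, and attain it with an exactly safe rule that does not know the law. Third, we compute the critical radius for an arbitrary discrepancy law, and the limiting gain in three regimes. Heterogeneity thus has two effects. It reduces the gain available, and it conceals rare large discrepancies on which a shifted population can concentrate.

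Several ingredients are classical. Least-favorable laws that minimize Fisher information go back to \citet{Huber} and \citet{Bickel}, and Hellinger neighborhoods of radius $d^{-1/2}$ to \citet{DL}. We use the tests between convex sets of \citet{Birge} and \citet{LeCam}, moment matching as in \citet{LNS}, \citet{CL}, and \citet{WY}, and a variant of the maximum-norm James--Stein rule of \citet{Maruyama}.

We assume Gaussian errors with known variance and disjoint kernel windows. Safety holds with no condition on the regression functions. Optimality is a first-order statement for discrepancies of at most a fixed number of standard errors.

Section~\ref{sec:setup} gives the model, and Section~\ref{sec:exist} treats the existence of safe rules. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:radius} evaluates its formula. A discussion follows, and the proofs are in the Appendix.

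\section{Federated regression and evaluation protocol}
\label{sec:setup}

\subsection{Local and external predictors}

Fix a client, and condition on its covariates and on all data held by the other clients. Let $L$ be its Nadaraya--Watson estimator, and let $F$ be any predictor computed without its responses. In the protocol of \citet{JV}, the client obtains such an $F$ by subtracting its own numerator and denominator summaries from the server totals. Nothing is assumed about the accuracy of $F$.

\begin{assumption}[Gaussian errors and disjoint windows]
\label{ass:model}
The client's regression function is arbitrary, and its errors are independent centered Gaussian variables. The kernel windows at the query points $x_1,\dots,x_d$, $d\ge3$, are disjoint, and the variables $L(x_i)$ have a common known variance $v$.
\end{assumption}

With bandwidth $h$ and $p$ covariates, $d$ is of order $h^{-p}$. Write $m^L(x_i)=\E L(x_i)$, and define
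\[
S_i=\frac{L(x_i)-F(x_i)}{\sqrt v},\qquad
\theta_i=\frac{m^L(x_i)-F(x_i)}{\sqrt v}.
\]
Then $S=\theta+Z$ with $Z\sim N_d(0,I_d)$, and the discrepancy $\theta\in\R^d$ is unrestricted. A \emph{borrowing rule} is a measurable map $g:\R^d\to\R^d$. It produces the personalized predictor
\[
M(x_i)=L(x_i)+\sqrt v\,g_i(S).
\]
A prescribed local weight $\alpha$ corresponds to $g(S)=-(1-\alpha)S$.

\subsection{Shifted evaluation and safe rules}

The evaluation law selects $x_i$ with probability $q_i$ and draws a square-integrable response with mean $m^L(x_i)$. The local procedure is therefore correctly targeted, and any gain comes from variance reduction. In units of $v$, the gain of the realized fit is $\sum_iq_iW_i$, where
\[
W_i=Z_i^2-\{Z_i+g_i(S)\}^2 .
\]
Its repeated-fitting mean is
\[
\Gamma(g;\theta,q)=\sum_{i=1}^dq_i\,\E_\theta W_i\le1 .
\]
The nominal law $q^0$ is uniform, and we write $\Gamma(g;\theta)=\Gamma(g;\theta,q^0)$. This is the fraction of the local estimation risk that borrowing removes. The rule $g$ is \emph{$\rho$-safe} if
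\begin{equation}
\Gamma(g;\theta,q)\ge0
\quad\text{for all }\theta\in\R^d\text{ and all }q\text{ with }\KL(q\|q^0)\le\rho .
\label{eq:safe}
\end{equation}
It is \emph{strictly} $\rho$-safe if the inequality is always strict. The shift may depend on the regression function and on $F$. Since $W_i$ is concave in $g_i$, averaging out any randomization in a rule can only increase its gains.

\begin{remark}[Unequal variances and smoothing bias]
If the variances $v_i$ differ, standardize each coordinate by $\sqrt{v_i}$ and use $M(x_i)=L(x_i)+v_{\min}v_i^{-1/2}g_i(S)$. By concavity the gain at $x_i$ is at least $v_{\min}W_i$, so safety is preserved. Also, a safe rule satisfies $\sum_iq_i\E g_i^2\le4$ by the triangle inequality. Hence a smoothing bias of at most $\beta\sqrt v$ changes $\Gamma(g;\theta,q)$ by at most $4\beta$, which vanishes under undersmoothing.
\end{remark}

\section{Existence of safe borrowing}
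\label{sec:exist}

The standard rules are not safe. A prescribed weight $\alpha<1$ has negative gain for large $\theta$. The James--Stein rule $g(S)=-(d-2)S/\|S\|_2^2$ fails already at $\rho=1/(d-1)$. Indeed, take $q_1=2/d$, spread the remaining mass evenly, and let $\theta=(T,0,\dots,0)$. Stein's identity shows that $T^2\Gamma(g;\theta,q)\to-4(d-2)/d$ as $T\to\infty$.

The neighborhoods of \citet{JV} also move the regression function, and their least-favorable law is chosen after the fit. Either feature rules out a guarantee in advance, which is the reason for the formulation \eqref{eq:safe}.

\begin{proposition}[Shifts that admit no guarantee]
\label{prop:none}
Each of the following conditions implies $g=0$ almost everywhere.
\begin{enumerate}[label=(\roman*)]
\item For some $\tau>0$, the expected gain under $q^0$ is nonnegative for every $\theta$ and every evaluation regression $m^L(x_i)+\sqrt v\,u_i$ with $\|u\|_\infty\le\tau$.
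\item For some $\rho>0$ and every $\theta$, $\ \E_\theta\inf_{\KL(q\|q^0)\le\rho}\sum_iq_iW_i\ge0$.
\end{enumerate}
\end{proposition}

Existence under \eqref{eq:safe} is an instance of the problem posed by \citet{Brown75}. We give a direct proof of the form that we need.

\begin{proposition}[Existence of safe rules]
\label{prop:exist}
If $\rho<\log(d/2)$, there is a strictly $\rho$-safe rule. If $\rho\ge\log(d/2)$, every $\rho$-safe rule vanishes almost everywhere.
\end{proposition}

The gain provided by this proposition may be extremely small. We now ask how large it can be made.

\section{Optimal gain among safe rules}
\label{sec:main}

\subsection{The variational formula}

Let $\phi$ be the standard normal density. For a finite measure $\pi$ on $\R$, put
\[
p_\pi=\pi*\phi,\qquad I(\pi)=\int\frac{(p_\pi')^2}{p_\pi},\qquad I(0)=0.
\]
For probability laws $\mu,\mu'$, let $\Hel(\mu,\mu')=\|\sqrt{p_\mu}-\sqrt{p_{\mu'}}\|_2$. Write $\cP_b$ for the probability laws on $[-b,b]$. If the $\theta_i$ are drawn independently from $\mu$, the largest expected gain of an unconstrained rule is $I(\mu)$.

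Define the following convex set of probability laws on $\R$:
\begin{equation}
\cA(\mu,\rho,\eps)=\bigl\{\nu:\ \KL(\nu\|\mu')\le\rho\ \text{ for some }\mu'\text{ with }\Hel(\mu,\mu')\le\eps\bigr\}.
\label{eq:A}
\end{equation}
For $\eps=d^{-1/2}$, the law $\mu'$ is a discrepancy law that $d$ observations cannot reliably distinguish from $\mu$. The law $\nu$ is the discrepancy law that a shifted population could then experience. Put
\begin{equation}
V_d(\mu,\rho)=\inf\bigl\{I(\mu+t\nu):\ t\ge0,\ \nu\in\cA(\mu,\rho,d^{-1/2})\bigr\}.
\label{eq:V}
\end{equation}
The measure $\mu+t\nu$ is not normalized; $t$ is the Lagrange multiplier of the safety constraint.

\begin{theorem}[Optimal safe borrowing]
\label{thm:main}
For every $d$ and $\rho\ge0$ there is a $\rho$-safe rule $g^\star=g^\star_{d,\rho}$, strictly $\rho$-safe when $\rho<\log(d/2)$, such that the following holds. For every fixed $b$, as $d\to\infty$, uniformly over $\rho\ge0$ and $\mu\in\cP_b$:
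\begin{enumerate}[label=(\roman*)]
\item If $\theta_1,\dots,\theta_d$ are independent and the average of their laws is $\mu$, then
\[
\E\,\Gamma(g^\star;\theta)\ge V_d(\mu,\rho)-o(1).
\]
In particular, this holds for every fixed $\theta\in[-b,b]^d$ with empirical law $\mu$.
\item If $\theta_1,\dots,\theta_d$ are drawn independently from $\mu$, then every $\rho$-safe rule $g$, even one that depends on $\mu$, satisfies
\[
\E\,\Gamma(g;\theta)\le V_d(\mu,\rho)+o(1).
\]
\end{enumerate}
Part (ii) remains true if the zero in \eqref{eq:safe} is replaced by any given sequence $-\delta_d\to0$.
\end{theorem}

Thus one rule is asymptotically as good, at every discrepancy law, as the best safe rule designed for that law. Exact safety also costs nothing, to first order, relative to asymptotic safety. The averaging in part (ii) excludes rules that are simply centered at one particular vector $\theta$.

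\subsection{The optimal rule}

A scalar rule $g_i(S)=\psi(S_i)$ has gain $\gamma_\psi(\theta_i)$ at $x_i$, where
\[
\gamma_\psi(u)=\E\bigl[Z_1^2-\{Z_1+\psi(u+Z_1)\}^2\bigr].
\]
The rule $g^\star$ starts from a finite library of scalar rules, one for each point of a net of discrepancy laws. Each maximizes the nominal gain subject to a small positive margin on a slightly enlarged set \eqref{eq:A}. A small random subset of the query points then serves as an internal audit. The discrepancy laws under which a given scalar rule misses its margin form a convex set, so this possibility can be tested with very small error. The client uses the best rule that passes.

The audit can err, and it reuses the fitting data. To remove both effects exactly, the selected rule is damped when $\|S\|_\infty$ is large and is mixed with a maximum-norm James--Stein rule. The gain of the latter exceeds the remaining error at every $\theta$. Appendix~\ref{app:rule} gives the construction.

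\section{Heterogeneity and the critical radius}
\label{sec:radius}

\subsection{The critical radius}

For $\mu\in\cP_b$, let
\[
D_k(\mu)=\min\Bigl\{\int P^2\,d\mu:\ P\text{ is a monic polynomial of degree }k\Bigr\}
\]
be the squared norm of the $k$th monic orthogonal polynomial. Define
\begin{equation}
k_d(\mu)=\max\Bigl\{k\ge0:\ D_k(\mu)\ge\frac{k!}{\sqrt d}\Bigr\},\qquad
\rho_d^\star(\mu)=\Bigl(\log\frac{\sqrt d}{k_d(\mu)!}\Bigr)_+,
\label{eq:rhostar}
\end{equation}
and put $\Lambda_d=\log d/\log\log d$.

\begin{theorem}[Critical radius]
\label{thm:radius}
Let $\mu_d\in\cP_b$ and $\rho_d\ge0$ be arbitrary sequences.
\begin{enumerate}[label=(\roman*)]
\item If $\rho_d\le(1-\eta)\rho_d^\star(\mu_d)+C_0\Lambda_d$ for some fixed $\eta\in(0,1)$ and $C_0>0$, then $\liminf V_d(\mu_d,\rho_d)>0$.
\item If $\rho_d\ge\{1-o(1)\}\rho_d^\star(\mu_d)$ and $\rho_d/\Lambda_d\to\infty$, then $V_d(\mu_d,\rho_d)\to0$.
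\end{enumerate}
\end{theorem}

If the hypothesis of part (ii) fails, that of part (i) holds along a subsequence. The hypothesis of part (ii) is therefore necessary and sufficient for the optimal safe gain to vanish.

\begin{example}[Three degrees of heterogeneity]
\label{ex:three}
If $\mu_d$ has a bounded number of atoms, then $k_d$ is bounded and $\rho_d^\star=\frac12\log d-O(1)$. This includes an exact federated predictor, and it reflects the familiar $\sqrt d$ boundary for detecting sparse signals \citep{Ingster}. Next let $\mu_d$ be uniform on $[-b_d,b_d]$, so that $D_k=b_d^{2k}e^{O(k)}$. For $b_d=(\log d)^{-a}$ with $a>0$, formula \eqref{eq:rhostar} gives $k_d\sim\Lambda_d/(2+4a)$ and
\[
\rho_d^\star\sim\frac{a}{1+2a}\,\log d .
\]
Here $I(\mu_d)\to1$. The heterogeneity has no first-order effect on the unconstrained gain, yet it reduces the tolerable radius by a constant factor. For constant $b_d$, we obtain $\rho_d^\star=O(\Lambda_d)$, so the gain vanishes at every radius proportional to $\log d$.
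\end{example}

\subsection{Limiting gains}

For a finite union $E$ of nondegenerate compact intervals, let $\mathfrak g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero on $E$. For $E=[-b,b]$, it equals $\operatorname{arccosh}(|u|/b)$ at real points outside $E$.

\begin{theorem}[Limiting gain in three regimes]
\label{thm:limits}
In each case below,
\[
V_d(\mu_d,\rho_d)\longrightarrow\inf\{I(\mu+t\nu):\ t\ge0,\ \nu\in\mathcal B\},
\]
where $\mathcal B$ is the indicated set of probability laws.
\begin{enumerate}[label=(\roman*)]
\item If $\mu_d=\mu\in\cP_b$ and $\rho_d=\rho$ are fixed, then $\mathcal B=\{\nu:\KL(\nu\|\mu)\le\rho\}$.
\item Suppose that $\mu_d=\mu$ is supported on $E$ and has a density bounded away from zero there. If $\rho_d=r\Lambda_d$ with $r>0$, then $\mathcal B=\{\nu:\int\mathfrak g_E\,d\nu\le r\}$.
\item Suppose that $\mu_d\in\cP_{b_d}$ with $b_d\to0$. If $\rho_d=r\rho_d^\star(\mu_d)$ with $0<r<1$, then $\mu$ is the point mass at zero and $\mathcal B=\{\nu:\nu(\{0\})\ge1-r\}$.
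\end{enumerate}
\end{theorem}

In part (i), a shift can only reweight discrepancies that the client can see. Small shifts are then free. The Bayes rule for $\mu$ has a gain function that is bounded on $[-b,b]$ and has positive mean, so the limit equals $I(\mu)$ for all sufficiently small $\rho$. In part (ii), the shift can also reach discrepancies outside the support, at a KL cost of $\Lambda_d\mathfrak g_E(u)$ per unit mass. In part (iii), every nonzero discrepancy has the same cost, and the limit is a contamination problem of the kind studied by \citet{Bickel}.

\section{Discussion}

Under covariate shift, negative transfer can be excluded by design, without assumptions on the federation and without an audit sample from the shifted population. Formula \eqref{eq:V} gives the exact first-order price of this guarantee. The price depends on the discrepancies that are present and on those that could be present without being detected. The construction uses large powers of $\log d$, and we have not quantified the remainders in Theorem~\ref{thm:main}. A version tuned for moderate $d$ remains to be found. Overlapping windows, non-Gaussian errors, and optimality for unbounded discrepancy laws are also outside the present results.

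\appendix
\section*{Appendix}

Throughout, $\ell=\log d$ and, without loss of generality, $b\ge1$. Constants $C$ may depend on $b$, and constants $C_W\ge1$ may also depend on $W$. From Appendix~\ref{app:mixtures} onward, $d$ is sufficiently large.

We use the following standard facts. Both $\KL$ and $\Hel^2$ are jointly convex, and
\begin{equation}
\int f\,d\nu\le\KL(\nu\|\mu)+\log\int e^f\,d\mu,\qquad
\nu(B)\le\frac{\KL(\nu\|\mu)+\log2}{\log\{1/\mu(B)\}}.
\label{eq:DV}
\end{equation}
Stein's identity gives $\E_\theta W_i=\E_\theta(-2\partial_ig_i-g_i^2)$ when $g_i$ is bounded and uniformly Lipschitz in its $i$th argument. By the identity of \citet{Brown71}, the Bayes risk of a finite measure $\pi$ in the scalar problem is $\pi(\R)-I(\pi)$. Consequently,
\begin{equation}
I(\pi)=\sup_\psi\int\gamma_\psi\,d\pi,
\label{eq:dual}
\end{equation}
where $\psi$ may range over bounded measurable functions or, by density in $L^2(p_\pi)$, over $C_c^\infty$. Hence $I$ is homogeneous, subadditive, and vaguely lower semicontinuous. It is positive for $\pi\ne0$. It is also continuous under weak convergence, by generalized dominated convergence and the bound $p_\pi'(y)^2/p_\pi(y)\le\int(y-u)^2\phi(y-u)\,d\pi(u)$.

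Finally, we use the minimax theorem of \citet{Fan}. If $f(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yf=\sup_y\min_xf$.

\section{Existence of safe borrowing: proofs}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Give the $\theta_i$ independent priors with density $\frac\tau2e^{-\tau|u|}$. Integration by parts yields
\[
\E[Z_i\mid S]=\tau\,\E[\sgn\theta_i\mid S].
\]

For part (i), take $u_i=\tau\sgn\theta_i$. The gain at $x_i$ is $(Z_i-u_i)^2-(Z_i-u_i+g_i)^2$, and $\E[Z_i-u_i\mid S]=0$. The prior mean of the gain is therefore $-d^{-1}\E\|g(S)\|_2^2$, which forces $g=0$.

For part (ii), choose $c>0$ such that the KL ball contains every vector obtained from $q^0$ by moving mass $c$ between two points. Then, for any $i\ne j$,
\[
\inf_q\sum_nq_nW_n\le\frac1d\sum_nW_n-c\,|W_i-W_j| .
\]
Take $\tau<\min(1,c/8)$. Given $S$, the $Z_n$ are independent, with densities at most $\phi(z)e^{|z|}/\E e^{-|Z_1|}\le2$. Hence $\E[|Z_i-a|\mid S]\ge1/8$ for every $a$. Choose $i$ with $|g_i(S)|=\|g(S)\|_\infty$. The conditional mean of the right side is then at most $(2\tau-c/4)\|g(S)\|_\infty$, which is negative unless $g(S)=0$. Averaging over the prior is legitimate because $W_n\le Z_n^2$.
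\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
If $\rho\ge\log(d/2)$, the ball contains the uniform law on every pair $\{i,j\}$. Fix the other means, so that the other observations act as randomization. The usual estimator of a bivariate normal mean is admissible \citep{Stein56}. By strict convexity of the loss, $g_i=g_j=0$ almost everywhere.

Let $\rho<\log(d/2)$. Every $q$ in the ball charges at least three points. By compactness, there is $\eta\in(0,1)$ such that $q(J^c)\ge\eta$ whenever $|J|\le2$. Put $T=2d^2/\eta^2$ and $a=1/(\eta T)$. For $R>0$, define
\[
B_J(R)=\{s:\ |s_i|\le TR\text{ for }i\in J,\ |s_i|\le R\text{ for }i\notin J\}.
\]
For $i\notin J$, the function $\mathbf 1_{B_J(R)}-T^{-1}\mathbf 1_{B_{J\cup\{i\}}(R)}$ integrates to zero along every line in direction $i$. It therefore equals $-\partial_if_{J,i,R}$ for a function $f_{J,i,R}$ that is bounded by $2R$ and supported in $B_\emptyset(TR)$. Let
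\[
f_{i,R}=\sum_{|J|\le2,\ i\notin J}a^{|J|}f_{J,i,R}.
\]
In $-\sum_iq_i\partial_if_{i,R}$, the coefficient of $\mathbf 1_{B_J(R)}$ is $1$ for $J=\emptyset$. It is $a^{|J|}\{q(J^c)-\eta q(J)\}\ge0$ for $|J|=1,2$, and it is $-\eta^{-2}T^{-3}q(J)$ for $|J|=3$. Since $\sum_{|J|=3}q(J)\le d^2$,
\[
-\sum_iq_i\partial_if_{i,R}\ge\mathbf 1_{B_\emptyset(R)}-\tfrac12T^{-2}\mathbf 1_{B_\emptyset(TR)} .
\]
Now put $f_i=\sum_{n\ge0}T^{-2n}f_{i,T^n}$, and let $n(s)$ be the least $n\ge0$ with $\|s\|_\infty\le T^n$. The negative term at each scale is half the positive term at the next. Hence
\[
-\sum_iq_i\partial_if_i(s)\ge\tfrac12T^{-2n(s)},\qquad |f_i(s)|\le4d^2T^{1-n(s)} .
\]
For $g=cf$, Stein's identity gives $\Gamma(g;\theta,q)\ge(c-16c^2d^4T^2)\,\E_\theta T^{-2n(S)}$. This is positive for small $c>0$.
\end{proof}

\section{Indistinguishable discrepancy laws}
\label{app:mixtures}

Let $P_k$ be the monic orthogonal polynomials of $\mu$. If $D_k>0$, then $P_0,\dots,P_{k+1}$ are well defined, and their zeros lie in the convex hull of the support of $\mu$. Put
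\[
K_k(u)=\sum_{j=0}^kP_j(u)^2/D_j .
\]
By Cauchy--Schwarz, $Q(u)^2\le K_k(u)\int Q^2\,d\mu$ for every polynomial $Q$ of degree at most $k$. Also, $D_{j+1}\le b^2D_j$ for $\mu\in\cP_b$. Hence $k=k_d(\mu)$ satisfies $k!\le b^{2k}\sqrt d$, which implies
\begin{equation}
k_d(\mu)+1\le\Lambda_d .
\label{eq:ksmall}
\end{equation}

\begin{lemma}[Moments and Hellinger distance]
\label{lem:moments}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\mu,\mu'\in\cP_W$ and $\Delta_n=\int u^n\,d(\mu'-\mu)$, then
\[
\Hel(\mu,\mu')\le C_W\sum_{n\ge1}3^{n/2}|\Delta_n|/\sqrt{n!}.
\]
\item Let $\mu\in\cP_b$, $\Hel(\mu,\mu')\le d^{-1/2}$, and $U=b+\sqrt{2\ell}$. Then $\mu'(|u|>U)\le8/d$. If $P$ is monic of degree $1\le k\le\ell/4$ with all zeros in $[-b,b]$, then
\[
\int_{|u|\le U}P^2\,d\mu'\le\int P^2\,d\mu+C^k\,k!/\sqrt d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm{He}_n(y)=\E(y+\mathrm iZ_1)^n$ be the Hermite polynomials.

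(i) We have $(p_{\mu'}-p_\mu)/\phi=\sum_n\Delta_n\mathrm{He}_n/n!=:\Delta$. Jensen's inequality gives $p_\mu(y)\ge\phi(y)\exp(\bar uy-W^2/2)$, where $\bar u$ is the mean of $\mu$. Therefore
\[
\Hel^2(\mu,\mu')\le\int\frac{(p_{\mu'}-p_\mu)^2}{p_\mu}
\le e^{W^2/2}\,\E\bigl[\Delta(Z_1)^2e^{-\bar uZ_1}\bigr]\le C_W\|\Delta(Z_1)\|_4^2 .
\]
Now use Gaussian hypercontractivity in the form $\|\mathrm{He}_n(Z_1)\|_4\le3^{n/2}\sqrt{n!}$.

(ii) The set $\{|y|>U\}$ has $p_\mu$-probability at most $1/d$. By the triangle inequality in $L^2$, it has $p_{\mu'}$-probability at most $4/d$. The latter probability is at least $\mu'(|u|>U)/2$, which proves the first claim.

For $1\le n\le\ell/2$, let $f=\mathrm{He}_n\mathbf 1_{[-3U,3U]}$. Since $|\mathrm{He}_n(y)|\le(|y|+\sqrt n)^n$,
\[
\|f\|_\infty\le(C\ell)^{n/2},\qquad\|f\|_{L^2(p_\mu)}\le(Cn)^{n/2}.
\]
For $|u|\le U$, the identity $\E\,\mathrm{He}_n(u+Z_1)=u^n$ and Cauchy--Schwarz give
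\[
|\E f(u+Z_1)-u^n|\le(C\ell)^{n/2}\,\PP(|Z_1|>2U)^{1/2}\le(C\ell)^{n/2}/d .
\]
Writing $p_{\mu'}-p_\mu=2\sqrt{p_\mu}(\sqrt{p_{\mu'}}-\sqrt{p_\mu})+(\sqrt{p_{\mu'}}-\sqrt{p_\mu})^2$ gives
\[
\Bigl|\int f\,(p_{\mu'}-p_\mu)\Bigr|\le2d^{-1/2}\|f\|_{L^2(p_\mu)}+d^{-1}\|f\|_\infty .
\]
Since $(\ell/n)^{n/2}\le\sqrt d$, these bounds and the first claim yield
\[
\Bigl|\int_{|u|\le U}u^n\,d\mu'-\int u^n\,d\mu\Bigr|\le(Cn)^{n/2}/\sqrt d .
\]
For $n=0$ the difference is at most $8/d$. The absolute coefficients of $P^2$ sum to at most $(1+b)^{2k}$, and $k^k\le e^kk!$. The second claim follows.
\end{proof}

\begin{lemma}[Hidden mass]
\label{lem:hide}
Let $\mu\in\cP_b$, $D_k>0$, and $W\ge b$. Let $\zeta$ be a measure on $[-W,W]$ with $(W+1)^2\int K_k\,d\zeta\le1$. There is $\mu_\zeta\in\cP_{W+1}$ with $\mu_\zeta\ge\zeta$ such that
\[
\Hel\{\mu,(1-s)\mu+s\mu_\zeta\}\le s\,C_W^{k+1}D_k/k!\qquad(0\le s\le1).
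\]
\end{lemma}

\begin{proof}
Put $W'=W+1$. Let $P$ have degree at most $2k$ and be nonnegative on $[-W',W']$. By the Markov--Luk\'acs theorem, $P=Q_1^2+(W'^2-u^2)Q_2^2$ with $Q_1,Q_2$ of degree at most $k$. Since $W'^2-u^2\ge1$ on $[-b,b]$,
\[
P(z)\le W'^2K_k(z)\int P\,d\mu\qquad(|z|\le W).
\]
Thus $\int P\,d(\mu-\zeta)\ge0$. A linear functional on polynomials of degree at most $2k$ that is nonnegative on all such $P$ is represented by a nonnegative measure $\zeta'$ on $[-W',W']$; see \citet{KS} for both classical facts. The law $\mu_\zeta=\zeta+\zeta'$ has the same moments as $\mu$ through order $2k$.

For $n>2k$, write $u^n=P_k^2Q+Q_0$ with $\deg Q_0<2k$. The value $Q(u)$ is a divided difference of order $2k$ of the function $u^n$, so $|Q|\le(2W')^n$ on $[-W',W']$. Both laws give $P_k^2$ the integral $D_k$. Their $n$th moments therefore differ by at most $2D_k(2W')^n$. Apply Lemma~\ref{lem:moments}(i) and $n!\ge(k!)^2(n-2k)!$.
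\end{proof}

The next lemma shows that distant discrepancies are no easier to hide than moderate ones. This is what makes the main theorem uniform in $\rho$.

\begin{lemma}[Near and far discrepancies]
\label{lem:nearfar}
Let $\mu\in\cP_{b'}$ with $b'\le b$, and let $k=k_d(\mu)$.
\begin{enumerate}[label=(\roman*)]
\item For $W\ge b$ and $\omega\in\cP_W$, there is $\mu''$ with $\Hel(\mu,\mu'')\le d^{-1/2}$ and $\mu''\ge a_W\omega$, where $a_W=C_W^{-(k+1)}k!/\sqrt d$.
\item If $\Hel(\mu,\mu')\le d^{-1/2}$ and $R>b'$, then
\[
\mu'(|u|>R)\le\frac8d+\min\biggl[\Bigl\{\frac{C}{(R-b')^2}\Bigr\}^{k+1}\frac{k!}{\sqrt d},\ 2\Bigl(\frac bR\Bigr)^{2\lfloor\Lambda_d/4\rfloor}\biggr].
\]
\end{enumerate}
In particular, there is $R_W\ge W$, depending only on $W$ and $b$, such that $\mu'(|u|>R_W)\le a_W$ for all such $\mu'$.
\end{lemma}

\begin{proof}
On $[-W,W]$ we have $|P_j|\le(2W)^j$. Since $D_k\le b^{2(k-j)}D_j$, it follows that $(W+1)^2K_k\le C_W^{k+1}/D_k$ there. Apply Lemma~\ref{lem:hide} with
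\[
\zeta=C_W^{-(k+1)}D_k\,\omega,\qquad s=C_W^{-(k+1)}\,k!/(\sqrt d\,D_k)\le1 .
\]
This proves part (i) after enlarging $C_W$.

For part (ii), apply Lemma~\ref{lem:moments}(ii) and Markov's inequality twice. The first application uses $P_{k+1}$ and $D_{k+1}<(k+1)!/\sqrt d$. The second uses $u^j$ with $j=\lfloor\Lambda_d/4\rfloor$, for which $C^jj!\le\sqrt d$. The last assertion follows because $C_W^{k+1}=d^{o(1)}$ by \eqref{eq:ksmall}.
\end{proof}

\section{The limiting variational problem}
\label{app:limit}

Put
\[
\eps_0=d^{-1/2},\qquad\eps_-=\eps_0/\ell,\qquad\eps_+=\ell^{10}\eps_0 .
\]
Fix arbitrary sequences $\mu_d\in\cP_b$ and $\rho_d\ge0$, and write $\cA_d(\eps)=\cA(\mu_d,\rho_d,\eps)$. The subprobability measures on $\R$ form a compact metrizable space under vague convergence. Every subsequence therefore has a further subsequence along which:
\begin{enumerate}[label=(\alph*)]
\item $\mu_d\to\mu$ weakly, and $\rho_d$ converges in $[0,\infty]$;
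\item either $\rho_d\le\ell^{1/4}$ throughout (the \emph{small case}) or $\rho_d>\ell^{1/4}$ throughout (the \emph{large case});
\item $\cA_d(\eps_0)$ converges in Hausdorff distance to a compact convex set $\cA_\infty$.
\end{enumerate}
We work along such a subsequence and define
\[
V_\infty=\inf\{I(\mu+t\nu):\ t\ge0,\ \nu\in\cA_\infty\}.
\]

\begin{lemma}[Insensitivity to logarithmic factors]
\label{lem:insens}
Suppose $\Hel(\mu_d,\mu_d')\le2\eps_+$.
\begin{enumerate}[label=(\roman*)]
\item In the small case, if $\KL(\nu_d\|\mu_d')\le\rho_d$, then $\nu_d$ is within Prokhorov distance $o(1)$ of a law $\nu_d'$ with $\KL(\nu_d'\|\mu_d)\le\rho_d$.
\item In the large case, if $\KL(\nu_d\|\mu_d')\le\{1+o(1)\}\rho_d$, then $(1-\tau_d)\nu_d+\tau_d\mu_d\in\cA_d(\eps_-)$ for some $\tau_d\to0$.
\end{enumerate}
Consequently, $\cA_d(\eps_-)$ and $\cA_d(2\eps_+)$ also converge to $\cA_\infty$.
\end{lemma}

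\begin{proof}
(i) The characteristic functions of $\mu_d$ and $\mu_d'$ differ at $\xi$ by at most $4\eps_+e^{\xi^2/2}$. Convolve both laws with $N(0,\ell^{-1/2})$, and split the Fourier inversion integral at $|\xi|=\sqrt\ell/2$. The two densities differ uniformly by at most $e^{-\sqrt\ell/9}$. The first has mass at most $e^{-\sqrt\ell/2}$ outside $[-b-1,b+1]$, so their total variation distance is at most $Ce^{-\sqrt\ell/9}$. A maximal coupling of the smoothed variables gives a coupling of $U\sim\mu_d$ and $U'\sim\mu_d'$ with
\[
\PP(|U-U'|>\eta)\le e^{-c_\eta\sqrt\ell}\quad\text{for each fixed }\eta>0 .
\]
Tilt this coupling by $(d\nu_d/d\mu_d')(U')$. The tilt has divergence at most $\rho_d$ and gives $U'$ the law $\nu_d$. Let $\nu_d'$ be the tilted law of $U$. Data processing gives $\KL(\nu_d'\|\mu_d)\le\rho_d$. By \eqref{eq:DV}, the tilted probability of $|U-U'|>\eta$ tends to zero.

(ii) Put $\tilde\mu=(1-\ell^{-24})\mu_d+\ell^{-24}\mu_d'$. Convexity of $\Hel^2$ gives $\Hel(\mu_d,\tilde\mu)\le\eps_-$. Moreover,
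\[
\KL(\nu_d\|\tilde\mu)\le\KL(\nu_d\|\mu_d')+24\log\ell\le\{1+o(1)\}\rho_d,\qquad\KL(\mu_d\|\tilde\mu)\le1 .
\]
Convexity of $\KL$ completes the proof.
\end{proof}

\begin{lemma}[Properties of the limit]
\label{lem:limit}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $\nu\in\cA_\infty$, $t\ge0$, and $\eta>0$, there are $R<\infty$ and $\nu_d\in\cA_d(\eps_-)\cap\cP_R$ with
\[
\limsup I(\mu_d+t\nu_d)\le I(\mu+t\nu)+\eta .
\]
\item If $0\in\cA_\infty$, or if the hypothesis of Theorem~\ref{thm:radius}(ii) holds, then $V_\infty=0$.
\item If $0<c<V_\infty$, there are $\psi\in C_c^\infty$ and $\kappa>0$ such that, eventually,
\[
\int\gamma_\psi\,d\mu_d\ge c,\qquad\int\gamma_\psi\,d\nu\ge\kappa\quad\text{for all }\nu\in\cA_d(2\eps_+).
\]
\item $V_d(\mu_d,\rho_d)\to V_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the small case, use Lemma~\ref{lem:insens}(i), with $R=b$, and the weak continuity of $I$.

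In the large case, take $\nu_d^0\to\nu$ vaguely with $\KL(\nu_d^0\|\mu_d')\le\rho_d$ and $\Hel(\mu_d,\mu_d')\le\eps_0$. Fix $\omega\in\cP_W$, and take $\mu_d''\ge a_W\omega$ from Lemma~\ref{lem:nearfar}(i). Fix $R\ge R_W$ with $\nu(\{-R,R\})=0$, and put $J=[-R,R]$ and $s_d=\nu_d^0(J^c)$. Two applications of the log-sum inequality, together with $\mu_d'(J^c)\le a_W$, give
\[
\KL\Bigl(\nu_d^0|_J+s_d\omega\ \Big\|\ \frac{\mu_d'+\mu_d''}2\Bigr)
\le\log2+\int_J\log\frac{d\nu_d^0}{d\mu_d'}\,d\nu_d^0+s_d\log\frac{s_d}{a_W}
\le\log2+\rho_d .
\]
By Lemma~\ref{lem:insens}(ii),
\begin{equation}
\nu|_J+\{1-\nu(J)\}\omega\ \text{ is a weak limit of laws in }\cA_d(\eps_-)\cap\cP_R .
\label{eq:replace}
\end{equation}
For these laws, the limit of $I(\mu_d+t\nu_d)$ is at most $I(\mu+t\nu|_J)+tI(\omega)$. Choose $\omega$ to be a truncated wide normal law, so that $I(\omega)$ is small. Then take $R$ large.

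(ii) Either condition forces the large case. We claim that $\cA_\infty$ contains every compactly supported probability law $\omega$. If $0\in\cA_\infty$, this is \eqref{eq:replace} with $\nu=0$. Under the other condition, Lemma~\ref{lem:nearfar}(i) and \eqref{eq:ksmall} give
\[
\KL(\omega\|\mu_d'')\le\rho_d^\star(\mu_d)+\Lambda_d\log C_W\le\{1+o(1)\}\rho_d,
\]
and Lemma~\ref{lem:insens}(ii) applies. By closedness, $\cA_\infty$ contains $\omega_s=N(0,s^2)$. We have
\[
I(\mu+t\omega_s)\le2\int\frac{(p_\mu')^2}{p_\mu+tp_{\omega_s}}+\frac{2t}{1+s^2}.
\]
With $t=s^{3/2}$ and $s\to\infty$, the right side tends to zero by dominated convergence.

(iii) By part (ii), $0\notin\cA_\infty$. Consider the compact convex set of pairs $(s,\pi)$ with $s\in[0,1]$ and $\pi\in s\mu+(1-s)\cA_\infty$. On this set $I(\pi)-sc>0$. For $s>0$ this follows from $I(\pi)\ge sV_\infty$, and for $s=0$ from $\pi\ne0$. By lower semicontinuity the minimum is positive.

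For $\psi\in C_c^\infty$, the function $\gamma_\psi$ is continuous and vanishes at infinity. Thus $\int\gamma_\psi\,d\pi-sc$ is affine and continuous in $(s,\pi)$, and it is concave in $\psi$. By \eqref{eq:dual} and the minimax theorem, one $\psi$ makes it at least $2\kappa>0$ on the whole set. Take $s=1$ and $s=0$, and use Lemma~\ref{lem:insens}.

(iv) Part (i) gives $\limsup V_d\le V_\infty$. Part (iii) and \eqref{eq:dual} give $\liminf V_d\ge V_\infty$.
\end{proof}

\section{The optimal safe rule: construction and proofs}
\label{app:rule}

If $\rho>\ell/2-2$, or if $d$ is smaller than a sufficiently large absolute constant, let $g^\star$ be the rule of Proposition~\ref{prop:exist}; take $g^\star=0$ when $\rho\ge\log(d/2)$. In the remaining case, \eqref{eq:DV} shows that every $q$ in the KL ball satisfies
\begin{equation}
\max_iq_i\le\tfrac12-\ell^{-1}.
\label{eq:qmax}
\end{equation}

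\subsection{Library and internal audit}

Partition $\cP_b$ according to the first $\lceil\ell\rceil$ moments, recorded to accuracy $1/d$. By Lemma~\ref{lem:moments}(i), this gives an $\eps_0$-net for $\Hel$ with $\exp\{O(\ell^2)\}$ points. Letting $b$ grow slowly with $d$, we obtain a list of at most $\exp(\ell^3)$ laws $\mu^j$, $j\ge1$, that is eventually an $\eps_0$-net of $\cP_b$ for every fixed $b$.

Call $\psi\in C^1$ \emph{feasible for $j$} if $|\psi|,|\psi'|\le\ell$ and
\[
\int\gamma_\psi\,d\nu\ge1/\ell\quad\text{for all }\nu\in\cA(\mu^j,\rho,\eps_+).
\]
Discard the indices that have no feasible function. For each remaining $j$, choose a feasible $\psi_j$ for which $c_j=\int\gamma_{\psi_j}\,d\mu^j$ is within $1/\ell$ of its supremum over feasible functions. Put $\psi_0=0$ and $\gamma_j=\gamma_{\psi_j}$. By Stein's identity, $\gamma_j(u)=\E(-2\psi_j'-\psi_j^2)(u+Z_1)$, and the integrand is bounded by $2\ell^2$. Define
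\begin{align*}
\mathcal U_j&=\Bigl\{\mu':\ \int\gamma_j\,d\nu<1/\ell\text{ for some }\nu\text{ with }\KL(\nu\|\mu')\le\rho\Bigr\},\\
\mathcal U_j'&=\Bigl\{\mu':\ \int\gamma_j\,d\mu'<c_j-1/\ell\Bigr\},\qquad
\mathcal C_j=\{\mu':\ \Hel(\mu',\mu^j)\le\eps_+/2\}.
\end{align*}
All three sets are convex. The first two are at distance at least $\eps_+$ from $\mu^j$, by feasibility and by $4\ell^2\eps_+\le1/\ell$, respectively.

Let the audit set $B$ contain each index $i$ independently with probability $\ell^{-16}$.

\begin{lemma}[Audit tests]
\label{lem:test}
Let $\mathcal U$ and $\mathcal C$ be convex sets of laws at $\Hel$-distance at least $\eps_+/2$. There is a test based on $(S_i)_{i\in B}$ with the following property. Suppose that the $\theta_i$ are independent with average law $\bar\mu$. Then the test passes with probability at most $e^{-\ell^4/16}$ if $\bar\mu\in\mathcal U$, and fails with probability at most $e^{-\ell^4/16}$ if $\bar\mu\in\mathcal C$.
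\end{lemma}

\begin{proof}
We may assume that both sets are nonempty. Let $T=16/\eps_+^2$, and let $f$ range over the weak$^*$ compact set of measurable functions with values in $[1/T,T]$. For $\mu'\in\mathcal U$ and $\mu''\in\mathcal C$, truncating $(p_{\mu''}/p_{\mu'})^{1/2}$ gives
\[
\min_f\int\bigl(fp_{\mu'}+p_{\mu''}/f\bigr)\le2-\Hel^2(\mu',\mu'')+2/T\le2-\eps_+^2/8 .
\]
The integral is affine in $(\mu',\mu'')$. It is convex and weak$^*$ lower semicontinuous in $f$, because $1/f=\sup_a(2a-a^2f)$. By the minimax theorem, one $f$ satisfies $\alpha+\beta\le-\eps_+^2/8$, where
\[
\alpha=\sup_{\mathcal U}\int fp_{\mu'}-1,\qquad\beta=\sup_{\mathcal C}\int p_{\mu''}/f-1 .
\]
Put $n=d\ell^{-16}$. Independence and $1+x\le e^x$ give
\[
\E\prod_{i\in B}f(S_i)^{\pm1}\le\exp\Bigl\{n\Bigl(\int f^{\pm1}p_{\bar\mu}-1\Bigr)\Bigr\}.
\]
Let the test pass when $\sum_{i\in B}\log f(S_i)\ge n(\alpha-\beta)/2$. By Markov's inequality, each error probability is at most $e^{n(\alpha+\beta)/2}\le e^{-\ell^4/16}$.
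\end{proof}

Test both $\mathcal U_j$ and $\mathcal U_j'$ against $\mathcal C_j$. Among the indices that pass both tests, let $\hat\jmath$ be one with the largest $c_j$. Put $\hat\jmath=0$ if there is none. By the union bound, all these error events together have probability $O(d^{-1})$. Define
\[
w(s)=\frac{\ell^{10}}{\ell^{10}+\|s\|_\infty^2},\qquad
g_i^{\mathrm{JS}}(s)=-\frac{s_i}{\ell\,(\ell^{10}+\|s\|_\infty^2)},
\]
and let $g^\star$ be the average over $B$ of the rule
\begin{equation}
(1-\ell^{-1})\,w(S)\,\psi_{\hat\jmath}(S_i)+\ell^{-1}g_i^{\mathrm{JS}}(S).
\label{eq:rule}
\end{equation}

\subsection{Exact safety}

Fix any $\theta\in\R^d$ and any $q$ in the KL ball. The constants in this subsection are absolute.

\emph{The James--Stein component.} Write $D=\ell^{10}+\|s\|_\infty^2$. Almost everywhere, the maximum in $D$ is attained at a single coordinate. Hence \eqref{eq:qmax} gives
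\[
\sum_iq_i\{-2\partial_ig_i^{\mathrm{JS}}-(g_i^{\mathrm{JS}})^2\}\ge\frac{2-4\max_iq_i-\ell^{-1}}{\ell D}\ge\frac1{\ell^2D}=\ell^{-12}w(s).
\]
Also,
\begin{equation}
|\log w(S)-\log w(\theta)|\le\ell^{-5}\|Z\|_\infty .
\label{eq:w}
\end{equation}
It follows that
\begin{equation}
\Gamma(g^{\mathrm{JS}};\theta,q)\ge\tfrac12\ell^{-12}w(\theta).
\label{eq:JS}
\end{equation}

\emph{Reuse of the data.} Let $X_i=Z_i^2-\{Z_i+\psi_{\hat\jmath}(S_i)\}^2$, so that
\[
|X_i|\le(2\ell|Z_i|+\ell^2)\mathbf 1\{\hat\jmath\ne0\}.
\]
Let $\hat\jmath_i$ be the index selected from $B\setminus\{i\}$. It is independent of $S_i$. Given $S$, it differs from $\hat\jmath$ with probability at most $\ell^{-16}$. Replacing $\hat\jmath$ by $\hat\jmath_i$ and back gives
\begin{equation}
\E X_i=\E\gamma_{\hat\jmath}(\theta_i)+O(\ell^{-14}).
\label{eq:reuse}
\end{equation}
Let $\mu_\theta$ be the empirical law of $\theta$, and let $\nu_q$ be the law of $\theta_i$ when $i$ is drawn from $q$. Data processing gives $\KL(\nu_q\|\mu_\theta)\le\rho$. Outside an event of probability $O(d^{-1})$, either $\hat\jmath=0$ or $\mu_\theta\notin\mathcal U_{\hat\jmath}$. Therefore
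\begin{equation}
\sum_iq_i\E X_i\ge\ell^{-1}\PP(\hat\jmath\ne0)-O(\ell^{-14}).
\label{eq:margin}
\end{equation}

\emph{Damping.} By concavity, the realized gain of $w(S)\psi_{\hat\jmath}(S_i)$ is at least $w(S)X_i$. On $\{\|Z\|_\infty\le\ell\}$, inequality \eqref{eq:w} gives
\[
|w(S)/w(\theta)-1|\,|X_i|\le6\ell^{-2}\mathbf 1\{\hat\jmath\ne0\}.
\]
The complement has probability at most $de^{-\ell^2/2}$, and by Cauchy--Schwarz it contributes $O(\ell^{-14})$ to the mean of the left side. Hence
\begin{equation}
\E[w(S)X_i]\ge w(\theta)\bigl\{\E X_i-6\ell^{-2}\PP(\hat\jmath\ne0)-O(\ell^{-14})\bigr\}.
\label{eq:damp}
\end{equation}
Apply concavity to \eqref{eq:rule}, and combine \eqref{eq:JS}, \eqref{eq:margin}, and \eqref{eq:damp}. We obtain
\[
\Gamma(g^\star;\theta,q)\ge w(\theta)\bigl\{\tfrac12\ell^{-13}-O(\ell^{-14})\bigr\}>0 .
\]
Thus $g^\star$ is strictly $\rho$-safe.

\subsection{Attainment of the optimal gain}

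\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to show $\liminf\E\Gamma(g^\star;\theta)\ge V_\infty$ along each subsequence of Appendix~\ref{app:limit}, where the $\theta_i$ are independent with average law $\mu_d$. If $V_\infty=0$, this follows from safety. Otherwise $\rho_d\le\ell/2-2$ eventually, by Lemma~\ref{lem:limit}(ii) and $\rho_d^\star\le\ell/2$. Thus $g^\star$ is given by \eqref{eq:rule}.

Fix $0<c<V_\infty$, and take $\psi$ from Lemma~\ref{lem:limit}(iii). Choose a net point with $\Hel(\mu^j,\mu_d)\le\eps_0$. Since $\cA(\mu^j,\rho_d,\eps_+)\subset\cA_d(2\eps_+)$, the function $\psi$ is eventually feasible for $j$. Hence $c_j\ge c-o(1)$. With probability $1-O(d^{-1})$, the index $j$ passes both tests and $\mu_d\notin\mathcal U_{\hat\jmath}'$. On this event,
\[
\int\gamma_{\hat\jmath}\,d\mu_d\ge c_{\hat\jmath}-1/\ell\ge c-o(1).
\]
The index $\hat\jmath_i$ is independent of $(\theta_i,Z_i)$. The replacement used for \eqref{eq:reuse} therefore gives
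\[
\frac1d\sum_i\E X_i=\E\int\gamma_{\hat\jmath}\,d\mu_d+O(\ell^{-14})\ge c-o(1).
\]
Finally, $w(\theta)=1-O(\ell^{-10})$ on $[-b,b]^d$, and $\E[|X_i|\mid\theta]=O(\ell^2)$. Applying \eqref{eq:JS} and \eqref{eq:damp} conditionally on $\theta$ yields $\E\Gamma(g^\star;\theta)\ge c-o(1)$. Lemma~\ref{lem:limit}(iv) completes the proof.
\end{proof}

\section{The bound for all safe rules: proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Work along a subsequence of Appendix~\ref{app:limit}. Let $g=g_d$ satisfy \eqref{eq:safe} with tolerance $\delta_d\to0$. Put $r_i(\theta)=\E_\theta(Z_i+g_i)^2\ge0$, so that
\begin{equation}
\sum_iq_ir_i(\theta)\le1+\delta_d\quad\text{whenever }\KL(q\|q^0)\le\rho_d .
\label{eq:risk}
\end{equation}
For $s\in\R^{d-1}$, let $R_i(\pi,s)$ be the risk, integrated against $\pi$, of the scalar rule obtained from $g_i$ by fixing $S_{-i}=s$. Let $P=p_{\mu_d}^{\otimes(d-1)}$. Then
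\begin{equation}
1-\E\Gamma(g;\theta)=\frac1d\sum_i\int R_i(\mu_d,s)\,dP(s),
\qquad R_i(\pi,s)\ge\pi(\R)-I(\pi).
\label{eq:nominal}
\end{equation}
In particular, $\E\Gamma(g;\theta)\le I(\mu_d)$. If $\rho_d\to0$, then $\cA_\infty=\{\mu\}$ by Lemma~\ref{lem:insens}(i) and Pinsker's inequality. In that case $V_\infty=I(\mu)$, and we are done.

Suppose now that $\rho_d$ is bounded away from zero. Fix $t\ge0$ and laws $\nu_d\in\cA_d(\eps_-)\cap\cP_R$, with associated laws $\mu_d'$. By Lemma~\ref{lem:limit}(i) and (iv), it suffices to prove
\begin{equation}
\E\Gamma(g;\theta)\le I(\mu_d+t\nu_d)+o(1).
\label{eq:goal}
\end{equation}

Put $\tilde\mu=(1-d^{-2/3})\mu_d'+d^{-2/3}\nu_d$. Compare it with $(1-d^{-2/3})\mu_d+d^{-2/3}\nu_d$, using joint convexity and Lemma~\ref{lem:moments}(i). This gives
\[
\Hel(\mu_d,\tilde\mu)\le\eps_-+C_Rd^{-2/3}=o(d^{-1/2}).
\]
The density $f=d\nu_d/d\tilde\mu$ has a version bounded by $d^{2/3}$, and $\KL(\nu_d\|\tilde\mu)\le\min\{\rho_d+o(1),\ell\}$.

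Draw the coordinates of $\theta$ independently from $\tilde\mu$, and put $f_j=f(\theta_j)$. Let $E_i$ be the event
\[
\Bigl|\frac1d\sum_{j\ne i}f_j-1\Bigr|\le d^{-1/10},\qquad
\Bigl|\frac1d\sum_{j\ne i}f_j\log f_j-\KL(\nu_d\|\tilde\mu)\Bigr|\le d^{-1/10}.
\]
Both averages have variance $O(\ell^2d^{-1/3})$, so $\PP(E_i)\to1$. Including the $i$th term changes them by $O(\ell d^{-1/3})$. Hence, on $\bigcup_iE_i$, the vector $q_j=f_j/\sum_nf_n$ satisfies
\[
\KL(q\|q^0)\le\rho_d+o(1),\qquad q_j\ge\{1-o(1)\}f_j/d .
\]
For fixed $\eta\in(0,1)$, the vector $(1-\eta)q+\eta q^0$ then eventually lies in the KL ball. Apply \eqref{eq:risk} to it, take expectations, and let $\eta\to0$. This yields
\[
\frac1d\sum_i\E\bigl[\mathbf 1_{E_i}f(\theta_i)r_i(\theta)\bigr]\le1+o(1).
\]
The event $E_i$ does not involve $\theta_i$. Let $P'$ be the subprobability law of $S_{-i}$ on $E_i$, which is the same for all $i$. The last display becomes
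\begin{equation}
\frac1d\sum_i\int R_i(\nu_d,s)\,dP'(s)\le1+o(1).
\label{eq:shifted}
\end{equation}
Since $\sqrt d\,\Hel(\mu_d,\tilde\mu)\to0$, the measure $P\wedge P'$ has mass $1-o(1)$. Add $t$ times \eqref{eq:shifted} to the identity in \eqref{eq:nominal}, and replace both measures by $P\wedge P'$. Because $R_i$ is linear in its first argument,
\[
1-\E\Gamma(g;\theta)+t\{1+o(1)\}\ge\{1-o(1)\}\{1+t-I(\mu_d+t\nu_d)\}.
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Critical radius and limiting gains: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Part (ii) follows from Lemma~\ref{lem:limit}(ii) and (iv).

For part (i), put $C_1=2C_0/\eta$. By Lemma~\ref{lem:nearfar}(ii), there is a fixed $R\ge b$ such that every $\mu'$ with $\Hel(\mu_d,\mu')\le\eps_0$ satisfies
\[
\mu'(|u|>R)\le2\exp\bigl[-\max\{\rho_d^\star(\mu_d),C_1\Lambda_d\}\bigr].
\]
By \eqref{eq:DV}, every $\nu\in\cA_d(\eps_0)$ eventually has $\nu([-R,R])\ge\eta/3$. Let $c=\eta\phi(R)/3$ and $\psi=-c\,\sgn$. Then $\gamma_\psi(u)=4c\phi(u)-c^2$, which has integral at least $3c^2$ under $\mu_d$ and under every such $\nu$. By \eqref{eq:dual}, $V_d(\mu_d,\rho_d)\ge3c^2$.
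\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
By Lemma~\ref{lem:limit}(iv), it suffices to identify $\cA_\infty$. Part (i) follows from Lemma~\ref{lem:insens}(i), since a KL ball is weakly closed.

(ii) Comparison with Legendre polynomials on one interval of $E$ gives $D_j\ge c^{j+1}$ for some $c>0$. The same comparison on each interval shows that $\sup_E|Q|\le C_\mu(k+1)\|Q\|_{L^2(\mu)}$ for polynomials of degree $k$. Thus $\mu$ has the Bernstein--Markov property on the regular compact set $E$. For such measures, $\mathfrak g_E$ is continuous and
\begin{equation}
(2k)^{-1}\log K_k\longrightarrow\mathfrak g_E\quad\text{uniformly on compact sets}
\label{eq:green}
\end{equation}
\citep{BS}.

Let $\nu\in\mathcal B\cap\cP_W$ with $W\ge b$, and let $k=\lceil(\frac12+\eta)\Lambda_d\rceil$. Apply Lemma~\ref{lem:hide} with $s=1$ and $d\zeta=d\nu/\{(W+1)^2K_k\}$. Since $k!=d^{1/2+\eta+o(1)}$, eventually $\Hel(\mu,\mu_\zeta)\le\eps_0$. By \eqref{eq:green},
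\[
\KL(\nu\|\mu_\zeta)\le\int\log\{(W+1)^2K_k\}\,d\nu\le\{1+2\eta+o(1)\}\rho_d .
\]
Let $\eta\to0$ slowly. Lemma~\ref{lem:insens}(ii) gives $\nu\in\cA_\infty$. Moving distant mass into $E$ shows that compactly supported laws are dense in $\mathcal B$. Hence $\mathcal B\subset\cA_\infty$.

Conversely, let $\nu_d\to\nu$ vaguely with $\KL(\nu_d\|\mu_d')\le\rho_d$ and $\Hel(\mu,\mu_d')\le\eps_0$. Lemma~\ref{lem:nearfar}(ii) and \eqref{eq:DV} give
\[
\limsup\nu_d(|u|>R)\le2r/\log(R/b),
\]
so $\nu$ is a probability law. Take $k=\lfloor(\frac12-\eta)\Lambda_d\rfloor$. For $j\le k$, eventually $C^jj!\le\sqrt d\,D_j$. Lemma~\ref{lem:moments}(ii) therefore gives $\int_{|u|\le U}K_k\,d\mu_d'\le2(k+1)$. For fixed $R$, inequality \eqref{eq:DV} yields
\[
\int_{|u|<R}\log(1+K_k)\,d\nu_d\le\rho_d+\log(2k+3).
\]
Divide by $2k$ and use \eqref{eq:green} to obtain $\int_{|u|<R}\mathfrak g_E\,d\nu\le r/(1-2\eta)$. Letting $R\to\infty$ and $\eta\to0$ shows that $\nu\in\mathcal B$.

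(iii) Write $k=k_d(\mu_d)$ and $\rho^\star=\rho_d^\star(\mu_d)$. If $k\le\Lambda_d/4$, then $\rho^\star\ge\ell/4$. Otherwise $D_k\le b_d^{2k}$ gives $\rho^\star\ge\frac12\Lambda_d\log(1/b_d)$. Thus $\rho^\star/\Lambda_d\to\infty$.

For each fixed $R>0$, Lemma~\ref{lem:nearfar}(ii) with $b'=b_d$ gives $\mu'(|u|>R)\le e^{-\{1-o(1)\}\rho^\star}$. By \eqref{eq:DV}, every $\nu\in\cA_\infty$ has $\nu(\{0\})\ge1-r$. Conversely, for $\omega\in\cP_W$ and $\mu_d''$ from Lemma~\ref{lem:nearfar}(i),
\[
\KL\Bigl((1-r)\mu_d+r\omega\ \Big\|\ \frac{\mu_d+\mu_d''}2\Bigr)
\le\log2+r(\rho^\star+\Lambda_d\log C_W)=\{1+o(1)\}\rho_d .
\]
By Lemma~\ref{lem:insens}(ii) and closedness, $\cA_\infty$ consists of all subprobability measures with mass at least $1-r$ at zero. Missing mass can be supplied by a wide normal law, with an arbitrarily small increase in $I$. The infimum over $\cA_\infty$ therefore equals the infimum over $\mathcal B$.
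\end{proof}

\end{document}
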